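\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\allowdisplaybreaks

\begin{document}
\title{A Starvation Law for Age of Information in Time-Varying Priority Queues with Many Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Age of Information (AoI) in a non-preemptive priority queue with one latest-only buffer per class, Poisson arrivals, exponential service, and periodic rates that allow link outages. We determine which classes starve, and how badly, as the number of classes $N$ grows. The classes form a fixed number of rate tiers and share a link whose capacity is proportional to $N$. The analysis rests on an identity that is exact for every $N$: for the occupancy of the queue, packet replacement is equivalent in law to \textit{linear decay of work}. We obtain an explicit critical rank $x^\star$. For all but countably many $x<x^\star$, the AoI of class $\lfloor xN\rfloor$ at a given time has an explicit limit law. For $x>x^\star$, its mean AoI and average peak AoI are $e^{NI(x)+o(N)}$, where $I(x)>0$ is the squared Hellinger distance from the offered load to the loads that the link can clear. Two design results follow. If the arrival rates are pointwise ordered, serving the least frequently sampled sources first minimizes the growth exponent of the worst age over all $N!$ priority orders, whatever the service rates. If the arrival rates share one time profile, constant rates are the \textit{worst case} for every overloaded class: at fixed average rates, any mismatch between the sampling and link profiles lowers its age by a factor exponential in $N$.
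\end{abstract}

\section{Introduction}
\subsection{Background and Motivation}

Strict priority is a simple way to protect urgent status updates on a shared link, and a latest-only buffer for each source avoids sending obsolete ones. Karasakal, Li, and Uysal~\cite{klu} recently combined these two mechanisms with periodic arrival and service rates, which arise on satellite and duty-cycled links. They observed that the Age of Information (AoI)~\cite{survey} of a low-priority class is governed by the \textit{residual service} left to it. They derived an exact ordinary differential equation (ODE) for the mean ages and solved it numerically for three classes.

For $N$ classes that ODE has dimension $(2N+2)(1+N2^N)$, and it leaves the main design questions open. The buffers are finite, so the queue is always stable and no stability condition warns of starvation. How many classes can a given link keep fresh? How stale do the others become? Which priority order should be used? Is intermittency the cause of low-priority staleness?

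We answer these questions for systems with many classes. The answer to the last one is perhaps unexpected. With constant sampling rates and a fixed average capacity, outages \textit{help} the overloaded classes, and they can remove starvation altogether.

\subsection{Related Work}

Earlier exact analyses of age under priorities assume constant rates. Kaul and Yates~\cite{kaul} allow at most one shared waiting place. Maatouk, Assaad, and Ephremides~\cite{maatouk} give each class a buffer and find the mean AoI for every $N$, under preemption and identical rates. In that case the empty buffers form an Erlang loss system, so the special case of our exponent with identical constant rates is the classical exponent of the Erlang formula. Xu and Gautam~\cite{xu} allow heterogeneous rates without preemption, and compute the mean peak age for a small number of classes. For time-varying rates, \cite{xuwang} treats the $M_t/G/1/1$ system and \cite{klu} treats the present model. None of these works determines how age depends on priority rank in a large heterogeneous system.

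Several classical ideas enter our analysis. For a single buffer, the identity behind Theorem~\ref{thm:lin} is the one that underlies the exponential autoregression of Gaver and Lewis~\cite{gaver}, and the theorem is a Markov-function relation in the sense of Rogers and Pitman~\cite{rogers}. A related reduction is known for ruin models with interest and exponential claims~\cite{albrecher}. We are not aware of an earlier use of this identity for replacement buffers. Fluid limits of time-varying queues~\cite{mmr} and the continuous-mapping approach to large deviations~\cite{big} are standard. Here the linearization supplies the continuous map.

The design results also have classical counterparts. For machine repair with constant rates and preemption, repairing the most reliable machine first maximizes the long-run probability that all machines work~\cite{dlr,kd}. Theorem~\ref{thm:order} is an asymptotic analogue for age, with periodic rates and no preemption. Ross's conjecture~\cite{ross}, proved by Rolski~\cite{rolski}, says that a fluctuating arrival rate increases the mean delay of a single-server queue. Corollary~\ref{cor:worst} shows that fluctuation has the opposite effect on the age of a starved class.

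\subsection{Contributions}

The first result holds for every $N$. The others concern $N\to\infty$ with a fixed number of rate tiers.
\begin{enumerate}
\item \textbf{Exact linearization.} The occupancy process of the queue has the same law as that of a storage system in which no input is discarded and stored work decays linearly (Theorem~\ref{thm:lin}).
\item \textbf{Starvation law.} For any order of the tiers and heterogeneous periodic rates, we find the critical rank, the limit law of AoI at almost every rank below it, and the exact growth exponent of AoI and average peak AoI above it (Theorem~\ref{thm:main}).
\item \textbf{Optimal priority order.} When the arrival rates are pointwise ordered, priority to the least frequently sampled sources minimizes the exponent of the worst age and of the total age (Theorem~\ref{thm:order}).
\item \textbf{Effect of time variation.} We evaluate the exponent in closed form for constant rates, and for a common arrival rate with an arbitrary link profile. When arrivals share one time profile, every mismatch with the link profile strictly lowers the exponent of an overloaded class (Theorem~\ref{thm:closed} and Corollary~\ref{cor:worst}).
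\end{enumerate}

\section{Model and Formulation}
\subsection{System Model}

We use the queue of~\cite{klu}, with one server and classes $1,\ldots,N$.
\begin{itemize}
\item \textbf{Priority Discipline:} A free server takes the waiting packet with the smallest class index. Service is never preempted.
\item \textbf{Buffer Management:} Each class has one waiting place, which is vacated when its packet enters service. A new packet overwrites a waiting one.
\item \textbf{Tiers:} Fix $0=x_0<x_1<\cdots<x_K=1$ and put $p_i=x_i-x_{i-1}$. Class $k$ belongs to tier $i$ if $x_{i-1}<k/N\le x_i$. Classes in a tier have equal rates, but each has its own buffer and priority.
\item \textbf{Arrival and Service Processes:} Each class of tier $i$ generates packets as an independent Poisson process of rate $\lambda_i(t)$. A packet of tier $i$ in service completes at rate $N\mu_i c(t)$, where $\mu_i>0$ and $c$ is the link profile. Outages are the times with $c(t)=0$.
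\item \textbf{Periodicity:} The functions $\lambda_i$ and $c$ are measurable and $T$-periodic, with $0<\underline\lambda\le\lambda_i(t)\le\bar\lambda$. The profile $c\ge0$ is bounded and has mean one.
\end{itemize}
Write $\Lambda_i(s,t)=\int_s^t\lambda_i$. The \textit{occupancy} is $(J,B_1,\ldots,B_N)$, where $J$ is the class in service ($0$ if none) and $B_k$ indicates that buffer $k$ is full. It is a finite Markov chain. From any state it is idle one period later with positive probability. It therefore has a unique periodic steady state on $\RR$, which is ergodic under the shift by $T$. All ages refer to this steady state.

\subsection{Age of Information}

Let $\Delta_k(t)$ be the time since the generation of the freshest class-$k$ packet delivered by time $t$.
\begin{itemize}
\item \textbf{Mean AoI:} $\bar\Delta_k(t)=\EE[\Delta_k(t)]$.
\item \textbf{Average peak AoI:} $\hat\Delta_k$ is the long-run average, over class-$k$ deliveries, of the age just before delivery.
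\end{itemize}

\subsection{Auxiliary Storage System}

Replace each buffer by a \textit{store}. A store of tier $i$ receives \textit{shots} at Poisson rate $\lambda_i(t)$, with independent exponential sizes of mean $1/\mu_i$. Shots add to the content $z$ of the store, and between shots $\dot z=-\lambda_i(t)z$. A free server removes the whole content of the nonempty store with the smallest index. This content becomes a \textit{job}, which no longer decays and is processed at speed $Nc(t)$.

The occupancy of this system lists the class of the job and the nonempty stores. To start it from a given occupancy, give the job and the nonempty stores independent exponential amounts, each with the mean of its tier.

\subsection{Fluid Model and Cost}

Fix a rank $x\in(0,1]$. Splitting a tier does not change the queue, so we insert $x$ as a tier boundary and write $x=x_n$. The offered load of tier $i$ is $\rho_i(t)=p_i\lambda_i(t)/\mu_i$. An \textit{input} is a measurable function $b=(b_1,\ldots,b_n)$ on $\RR$ with $0\le b_i\le\rho_i$. Starting from $u_0=c$, define the backlog $w_i$ and the residual capacity $u_i$ by
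\begin{equation}\label{eq:fluid}
w_i(t)=\sup_{v\le t}\int_v^t e^{-\Lambda_i(r,t)}\bigl(b_i(r)-u_{i-1}(r)\bigr)\,dr,
\qquad u_i=(u_{i-1}-b_i)^+\,1\{w_i=0\}.
\end{equation}
Capital letters denote partial sums, $W_i=w_1+\cdots+w_i$. We write $W_x^b$ for $W_n$ to display the rank and the input. The input $b=\rho$ is called \textit{nominal}. Define
\begin{equation}\label{eq:I}
H(b)=\sum_{i=1}^n\mu_i\int_\RR\Bigl(\sqrt{\rho_i(t)}-\sqrt{b_i(t)}\Bigr)^2dt,
\qquad
I(x)=\inf\bigl\{H(b):\ W_x^b(t)=0\text{ for some }t\bigr\}.
\end{equation}
Thus $I(x)$ is a weighted squared Hellinger distance from the offered load to the inputs under which the ranks up to $x$ are cleared at some time.

Finally, take the original $K$ tiers and the nominal residual capacities, and set
\begin{equation}\label{eq:xstar}
m_i(t)=\mu_i\int_{-\infty}^t e^{-\Lambda_i(r,t)}u_{i-1}(r)\,dr,
\qquad
x^\star=x_{i^\star-1}+\max_t m_{i^\star}(t),
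\end{equation}
where $i^\star$ is the first tier with $\max_t m_i(t)<p_i$. If there is no such tier, put $x^\star=1$.

\section{Main Results}
\subsection{Replacement Is Linear Decay}

Start the storage system at time $s$. Let $Nw_i^N(t)$ be the content of the stores of tier $i$, let $NX_i^N(t)$ be the mass of their shots in $(s,t]$, and let $NV(t)$ be the unfinished part of the job.

\begin{theorem}[Exact Linearization]\label{thm:lin}
The following hold for every $N$ and every initial occupancy.

\textbf{(i)} The occupancy processes of the queue and of the storage system have the same law.

\textbf{(ii)} With $w=w^N$, $X=X^N$, and $C(t)=\int_s^tc+V(t)-V(s)$, every tier $i$ satisfies
\begin{equation}\label{eq:R}
W_i(t)=W_i(s)+\sum_{j\le i}\Bigl(X_j(t)-\int_s^t\lambda_jw_j\Bigr)-C(t)+U_i(t),
\qquad \int W_i\,dU_i=0.
\end{equation}
Here $U_i=U_i^N$ is nondecreasing with $U_i(s)=0$, and it increases only at times when no class of tiers $1,\ldots,i$ is waiting or in service.
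\end{theorem}
\begin{proof}See Appendix~\ref{app:lin}.\end{proof}

One may take $K=N$, so the theorem covers fully heterogeneous classes. In the queue, whether an arrival adds work depends on the state of its buffer. In \eqref{eq:R} the input is compound Poisson and does not depend on the state. Non-preemption enters only through the size of one job. The theorem makes no claim about time stamps, so we use it only for events determined by the occupancy.

\subsection{The Starvation Law}

\begin{theorem}[Threshold, Exponent, and Limit Law]\label{thm:main}
Fix $x\in(0,1]$ and $t\in\RR$, put $k=\lfloor xN\rfloor$, and let $N\to\infty$.

\textbf{(i) Exponent:} $I(x)$ is finite, $N^{-1}\log\Delta_k(t)\to I(x)$ in probability, and
\begin{equation}
\lim_{N\to\infty}\frac1N\log\bar\Delta_k(t)=\lim_{N\to\infty}\frac1N\log\hat\Delta_k=I(x).
\end{equation}

\textbf{(ii) Threshold:} $I(x)>0$ if and only if $x>x^\star$.

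\textbf{(iii) Fresh classes:} For $x<x^\star$, the time $\tau_x=\max\{s\le t:W_x^\rho(s)=0\}$ exists and is nonincreasing in $x$. If it is right-continuous at $x$, which excludes at most countably many ranks, then
\begin{align}
\PP\{\Delta_k(t)>t-\tau_x+v\}&\to e^{-\Lambda_n(\tau_x-v,\tau_x)},\qquad v\ge0,\\
\bar\Delta_k(t)&\to t-\tau_x+\int_0^\infty e^{-\Lambda_n(\tau_x-v,\tau_x)}\,dv. \label{eq:mean}
\end{align}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

The limit in \eqref{eq:mean} never exceeds $T+1/\underline\lambda$. Age thus passes at $x^\star$ from a bounded value to one that is exponential in $N$. It was observed in~\cite{klu} that the mean AoI of a low-priority class can exceed its mean peak AoI. Part (i) shows that, once peaks are averaged over deliveries, the ratio of the two is subexponential.

\subsection{The Optimal Priority Order}

Let $\bar\Delta_k^\Pi(t)$ be the mean AoI when every class keeps its rates but the priorities follow a permutation $\Pi$.

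\begin{theorem}[Least Frequently Sampled First]\label{thm:order}
Suppose that $\lambda_1(t)\le\cdots\le\lambda_K(t)$ for all $t$. Then, for every $t$,
\begin{equation}
\lim_{N\to\infty}\frac1N\log\ \min_\Pi\ \max_{k\le N}\bar\Delta_k^\Pi(t)=I(1),
\end{equation}
where the minimum is over all $N!$ orders. The order $1,\ldots,N$ attains this exponent. The same holds with the sum over $k$ in place of the maximum.
\end{theorem}
\begin{proof}See Appendix~\ref{app:order}.\end{proof}

This order does not depend on the service rates or on the link profile. Theorem~\ref{thm:lin} explains why: the work of a frequently sampled source decays quickly, so it is the best work to leave waiting.

\subsection{Constant Rates Are the Worst Case}

Suppose now that $\lambda_i(t)=\ell_i\,a(t)$, where the common sampling profile $a$ has mean one. Let $\ell(y)$ and $\mu(y)$ be the values of $\ell_i$ and $\mu_i$ at rank $y$. For $g>0$ define
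\begin{equation}\label{eq:F}
\begin{gathered}
R(y,\theta)=\int_0^y\frac{\ell(z)}{\mu(z)+\theta}\,dz,\qquad
\theta_g(y)=\min\{\theta\ge0:R(y,\theta)\le g\},\\
F(x,g)=\int_0^x\log\Bigl(1+\frac{\theta_g(y)}{\mu(y)}\Bigr)dy .
\end{gathered}
\end{equation}
The number $R(x,0)$ is the average load of the ranks up to $x$. We call $x$ \textit{overloaded} if $R(x,0)>1$. Define the \textit{effective capacity} at sampling rate $\ell$ by
\begin{equation}\label{eq:gamma}
\gamma(\ell)=\max_t f_\ell(t),\qquad f_\ell(t)=\ell\int_{-\infty}^t c(r)\,e^{-\ell\int_r^ta}\,dr .
\end{equation}

\begin{theorem}[Closed Forms and Effective Capacity]\label{thm:closed}
Let $\lambda_i(t)=\ell_ia(t)$ and $\ell_{\min}=\min_{i\le n}\ell_i$. Then
\begin{equation}\label{eq:closed}
I(x)\le F\bigl(x,\gamma(\ell_{\min})\bigr).
\end{equation}
Equality holds if $\ell_1=\cdots=\ell_n$. Equality also holds if $c=a$, and then $I(x)=F(x,1)$. In particular, $F(x,1)$ is the exponent for constant rates.
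\end{theorem}

\begin{corollary}[Time Variation Helps Starved Classes]\label{cor:worst}
In the setting of Theorem~\ref{thm:closed}, let $x$ be overloaded, and let $c\ne a$ on a set of positive measure. Then $I(x)<F(x,1)$. Hence the mean AoI and average peak AoI of class $\lfloor xN\rfloor$ are smaller, by a factor exponential in $N$, than under constant rates with the same averages.
\end{corollary}
\begin{proof}See Appendix~\ref{app:closed} for both statements.\end{proof}

If all $\mu_i$ are equal, then $F(x,1)=\int_0^x\log^+R(y,0)\,dy$. With constant rates, the age of a class is then, to exponential order, the product of the cumulative loads of all overloaded classes ahead of it.

\section{Numerical Illustration}
\subsection{Parameter Settings}

The values in this section are evaluations of Theorem~\ref{thm:closed}. Take one tier with $\lambda_1\equiv1$, $\mu_1=1/2$, and $T=2$, so the offered load is twice the average capacity. Let $c=1/d$ on one interval of length $dT$ in each period, and $c=0$ elsewhere. Then
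\[
\gamma(1)=\frac{1-e^{-dT}}{d\,(1-e^{-T})},\qquad x^\star=\min\{1,\gamma(1)/2\},\qquad I(1)=x^\star-1-\log x^\star .
\]
Table~\ref{tab} lists these quantities.

\begin{table}[h]
\centering
\caption{Effect of the Duty Cycle at Fixed Average Capacity}\label{tab}
\begin{tabular}{@{}lcccc@{}}
\toprule
Duty cycle $d$ & $1$ & $1/2$ & $1/4$ & $1/10$\\ \midrule
Effective capacity $\gamma(1)$ & 1.000 & 1.462 & 1.820 & 2.096\\
Critical rank $x^\star$ & 0.500 & 0.731 & 0.910 & 1\\
Exponent $I(1)$ & 0.1931 & 0.0443 & 0.0043 & 0\\ \bottomrule
\end{tabular}
\end{table}

For the effect of the order, take two tiers of equal size with constant sampling rates $1$ and $3$, $\mu_1=\mu_2=1$, and $c\equiv1$. Serving the less frequently sampled tier first gives $I(1)\approx0.129$. The reverse order gives $I(1)\approx0.314$.

\subsection{Discussion}

During an outage, successive high-priority updates overwrite one another. They use less capacity, and the saving passes to the lower classes. The top classes pay with a bounded increase in age, given by \eqref{eq:mean}, while the starved classes gain exponentially.

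The comparison fixes the average capacity, so a shorter duty cycle needs a higher peak rate. Corollary~\ref{cor:worst} also gives a gain on a constant link, by modulating the sampling instead. Among common sampling profiles, sampling in proportion to the link rate is the worst choice for the overloaded classes.

\section{Conclusion}

With exponential service, latest-only replacement acts on the occupancy of a priority queue exactly as linear decay of work. For many classes in finitely many tiers, this yields the starvation threshold and the growth exponent of the age beyond it. It also yields an exponent-optimal order for ordered arrival rates, and shows that constant rates are the worst case under a common sampling profile. Subexponential factors, the limit law at the critical rank, and non-exponential service remain open.

\appendices

\section{Proof of Theorem \ref{thm:lin}}\label{app:lin}

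Suppose that a store of tier $i$ holds an exponential amount of mean $1/\mu_i$ at time $s$ and is left alone until time $t$. Put $e(r)=e^{-\Lambda_i(r,t)}$, so that $\dot e=\lambda_ie$ and $e(t)=1$. By Campbell's formula, the Laplace transform of the content at time $t$ is
\begin{equation}\label{eq:key}
\frac{\mu_i}{\mu_i+\theta e(s)}\exp\Bigl(-\int_s^t\frac{\lambda_i(r)\,\theta e(r)}{\mu_i+\theta e(r)}\,dr\Bigr)
=\frac{\mu_i}{\mu_i+\theta e(s)}\cdot\frac{\mu_i+\theta e(s)}{\mu_i+\theta}
=\frac{\mu_i}{\mu_i+\theta}.
\end{equation}
The content therefore keeps its exponential law.

We prove the following by induction over the jumps of the occupancy: given the occupancy history up to a jump, the unfinished job and the nonempty stores are independent exponentials with the means of their tiers. This holds at the start by construction.

Suppose it holds at one jump. A nonempty store never decays to zero. The time and type of the next jump are thus determined by the completion time of the job and the first shot times of the empty stores. These are independent clocks with hazard rates $N\mu_ic(\cdot)$ and $\lambda_j(\cdot)$, for the appropriate tiers $i$ and $j$. The queue has the same clocks and makes the same transitions.

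Until that jump, the nonempty stores evolve independently of the clocks and of one another. Given the time and type of the jump, they are still independent exponentials by \eqref{eq:key}. An unfinished job is exponential by lack of memory, and a newly hit store holds one fresh shot. Moving a store into the server only relabels one of these variables. This completes the induction and proves (i).

For (ii), let $NS_i(t)$ be the mass removed from tiers $1,\ldots,i$ during $(s,t]$. Mass balance at the server gives $S_K(t)=C(t)-\int_s^tc\,1\{J=0\}$. Put
\[
U_i^N(t)=S_K(t)-S_i(t)+\int_s^tc\,1\{J=0\}.
\]
Then $S_i=C-U_i^N$, and the equation in \eqref{eq:R} is mass balance for the stores. The process $U_i^N$ increases only when the server is idle or takes a job from a tier beyond $i$. At such times tiers $1,\ldots,i$ are absent from the system. \hfill$\square$

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

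We first record properties of the fluid model and prove part (ii). We then bound, from above and below, the probability that the first $k=\lfloor xN\rfloor$ classes are cleared. Finally we convert these bounds into statements about age. The first $k$ classes are exactly those of tiers $1,\ldots,n$. The symbol $\|\cdot\|$ denotes the supremum over these tiers and over the time interval in use.

\subsection{Properties of the Fluid Model}

We use Skorokhod's reflection lemma~\cite{whitt}. Let $Y$ be right-continuous with left limits, with $Y(s)\ge0$. There is exactly one nondecreasing right-continuous $U$ with $U(s)=0$ such that $W=Y+U\ge0$ and $\int W\,dU=0$, namely $U(t)=\sup_{s\le r\le t}(-Y(r))^+$.

The definition \eqref{eq:fluid} makes sense for any bounded measurable capacity $c\ge0$. A fluid path can also be started at time $s$ from a given content. To do so, restrict the supremum to $v\in[s,t]$ and add $w_i(s)e^{-\Lambda_i(s,t)}$ to the term $v=s$. In either case $e^{\Lambda_i(s,t)}w_i(t)$ is the reflection of an absolutely continuous function. Hence, almost everywhere,
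\begin{equation}\label{eq:ode}
\dot w_i=b_i-\lambda_iw_i-(u_{i-1}-u_i).
\end{equation}
Also $0\le u_i\le u_{i-1}$, and $u_i>0$ only when $W_i=0$. A fluid path therefore solves \eqref{eq:R} with $X_i=\int b_i$, $C=\int c$, and $U_i=\int u_i$. A path on the whole line satisfies $w_i\le p_i/\mu_i$. Put $\bar w=1+\sum_{i\le n}p_i/\mu_i$.

\begin{lemma}[Comparison and Stability]\label{lem:fluid}
\leavevmode
\begin{enumerate}
\item[(a)] Raising the initial content or the input, or lowering the capacity, does not decrease any $w_i$ or increase any $u_i$.
\item[(b)] Two fluid paths with the same input and capacity satisfy $\sum_i|w_i-w_i'|(t)\le e^{-\underline\lambda(t-s)}\sum_i|w_i-w_i'|(s)$ for $t\ge s$.
\item[(c)] Two nonnegative solutions of \eqref{eq:R}, $i\le n$, on a bounded interval and with equal initial contents, satisfy
\[
\|w-w'\|+\|U-U'\|\le\kappa\,\eta,\qquad \eta=n\|X-X'\|+\|C-C'\|.
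\]
The constant $\kappa$ depends only on $n$, $\bar\lambda$, and the length of the interval.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from \eqref{eq:fluid} by induction on $i$.

For (b), suppose first that $w(s)\ge w'(s)$. By (a) and \eqref{eq:ode}, $D=W_n-W_n'$ satisfies $\dot D\le-\underline\lambda D+u_n-u_n'\le-\underline\lambda D$. In general, both paths lie between those started from the coordinatewise minimum and maximum of the initial contents.

For (c), let $D(t)=\max_i\sup_{s\le r\le t}|W_i-W_i'|(r)$. Up to time $t$, the two functions being reflected in \eqref{eq:R} differ by at most $\eta+2n\bar\lambda\int_s^tD$. The reflection formula bounds $|U_i-U_i'|$ by this quantity and $D(t)$ by twice this quantity. Gronwall's inequality finishes the proof.
\end{proof}

\subsection{The Exponent and the Threshold}

Let $I_\varepsilon(x)=\inf\{H(b):W_x^b(t)\le\varepsilon\text{ for some }t\}$.

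\begin{lemma}\label{lem:I}
The infimum $I(x)$ is finite and attained, and $I_\varepsilon(x)\to I(x)$ as $\varepsilon\downarrow0$. Moreover, $I(x)=0$ if and only if $W_x^\rho$ has a zero, which happens if and only if $x\le x^\star$.
\end{lemma}
\begin{proof}
Take $b=0$ on a long bounded interval and $b=\rho$ elsewhere. On that interval $\dot W_n\le-c$ while $W_n>0$, so $W_n$ reaches zero. Hence $I(x)<\infty$.

Choose $b^j$ and $t_j$ with $W_x^{b^j}(t_j)\le1/j$ and $H(b^j)\le I_{1/j}(x)+1/j$. By periodicity we may take $t_j\in[0,T]$. Along a subsequence, $t_j\to t$ and $b^j$ converges weak-$*$ in $L^\infty$ to an input $b$. The primitives converge locally uniformly. By Lemma~\ref{lem:fluid}(b,c), $W_x^{b^j}\to W_x^b$ uniformly on $[0,T]$, so $W_x^b(t)=0$. The integrand of $H$ is nonnegative, continuous, and convex in $b$, so $H$ is weak-$*$ lower semicontinuous. Thus $I(x)\le H(b)\le\lim_jI_{1/j}(x)\le I(x)$. This proves attainment and convergence. Since $H(b)=0$ only for $b=\rho$, it also proves the first equivalence.

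Now let $x$ lie in the original tier $i$, and put $y=x-x_{i-1}>0$. For the nominal input, \eqref{eq:fluid} and \eqref{eq:xstar} give
\[
\mu_iw_n(t)=\sup_{v\le t}\Bigl[y\bigl(1-e^{-\Lambda_i(v,t)}\bigr)-m_i(t)+m_i(v)e^{-\Lambda_i(v,t)}\Bigr].
\]
In particular, $W_x^\rho$ is nondecreasing in $x$. If $y>\max m_i$, letting $v\to-\infty$ shows that $w_n(t)>0$ for all $t$. If $y\le\max m_i$ and $t$ maximizes $m_i$, every bracket is nonpositive and $w_n(t)=0$. Then $W_{n-1}(t)=0$ as well, since otherwise $u_{n-1}$ would vanish near $t$ and $w_n(t)$ would be positive. So $W_x^\rho$ has a zero exactly when $y\le\max m_i$. Together with monotonicity in $x$, this is the condition $x\le x^\star$.
\end{proof}

This proves Theorem~\ref{thm:main}(ii), and the existence and monotonicity of $\tau_x$.

\subsection{Upper Bound on the Clearing Probability}

\begin{lemma}\label{lem:rare}
Let $\mathcal C$ be the event that buffers $1,\ldots,k$ are simultaneously empty at some time in $[0,T]$. For every $\delta>0$ and all large $N$, $\PP(\mathcal C)\le e^{-N(I(x)-\delta)}$.
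\end{lemma}
\begin{proof}
Choose $\varepsilon>0$ with $I_\varepsilon(x)\ge I(x)-\delta/2$, and $L$ with $\bar we^{-\underline\lambda L}\le\varepsilon/2$. By Theorem~\ref{thm:lin} we may use the storage system, started at $s=-L$ from the steady-state occupancy. Let $h$ be the reciprocal of a large integer. Divide $(s,T]$ into $M$ intervals $E$ of length at most $h$.

\textbf{Step 1: Marking.} A job of size comparable to $N$ is not negligible on the exponential scale, so we follow only part of the mass. For each class, truncate at $\sqrt N$ the total mass of its shots in $E$. Let $NG_{iE}$ be the sum of these truncated masses over tier $i\le n$, and let $\alpha_{iE}=\int_E\rho_i$. Of the mass that tier $i$ receives in $E$, mark exactly $N\min(G_{iE},\alpha_{iE})$, taking at most $\sqrt N$ from each class. Initial contents are unmarked. Marked mass decays and moves to the server together with the rest.

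Let $N\hat w_i$ and $N\hat X_i$ be the marked content and the cumulative marked input of tier $i$. Let $N\hat S_i$ be the marked mass removed from tiers $1,\ldots,i$. By the priority rule, $\hat w$ solves \eqref{eq:R} from zero initial content, with $X=\hat X$, $C=\hat S_n$, and $U_i=\hat S_n-\hat S_i$.

\textbf{Step 2: Comparison with a fluid path.} All jobs started in $(v,t]$, except the last, are completed there. A job holds at most $M\sqrt N$ marked mass. Hence $\hat S_n(t)-\hat S_n(v)\le\int_v^tc+M/\sqrt N$. It follows that
\[
C'(t)=\inf_{s\le v\le t}\Bigl(\hat S_n(v)+\int_v^tc\Bigr)
\]
satisfies $\|C'-\hat S_n\|\le M/\sqrt N$. Since $\hat S_n$ is nondecreasing, $0\le C'(t')-C'(t)\le\int_t^{t'}c$ for $t<t'$. So $C'=\int c'$ for some $c'$ with $0\le c'\le c$.

Let $\beta_{iE}$ be the least element of $\{h,2h,\ldots,1\}$ with $\min(G_{iE},\alpha_{iE})\le\beta_{iE}\alpha_{iE}$. Define an input by $b_i=\beta_{iE}\rho_i$ on $E$ and $b=\rho$ outside $(s,T]$. Then $\|\hat X-\int b\|=O(h)$, with a deterministic constant.

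By Lemma~\ref{lem:fluid}(c), $\hat w$ is within $O(h+M/\sqrt N)$ of the fluid path with input $b$, capacity $c'$, and zero initial content. By part (a), raising the capacity to $c$ does not raise that path. By part (b), passing to the path on the whole line adds at most $\varepsilon/2$ on $[0,T]$. So, for $h$ small and then $N$ large,
\begin{equation}\label{eq:compare}
W_x^b(t)\le\hat W_n(t)+\varepsilon,\qquad 0\le t\le T .
\end{equation}
On $\mathcal C$ we therefore have $H(b)\ge I_\varepsilon(x)$.

\textbf{Step 3: Chernoff bound.} For $\theta\ge0$, the Laplace transform of one truncated mass tends to $\exp\bigl(-\frac{\theta}{\mu_i+\theta}\int_E\lambda_i\bigr)$ as $N\to\infty$. Note that $p_i\int_E\lambda_i=\mu_i\alpha_{iE}$. For $0<\beta<1$, the choice $1+\theta/\mu_i=\beta^{-1/2}$ gives
\[
\frac1N\log\PP\{G_{iE}\le\beta\alpha_{iE}\}\le\alpha_{iE}\Bigl(\theta\beta-\frac{\mu_i\theta}{\mu_i+\theta}\Bigr)+o(1)
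=-\mu_i\alpha_{iE}\bigl(1-\sqrt\beta\bigr)^2+o(1).
\]
The $G_{iE}$ are independent, and $H(b)=\sum_{i,E}\mu_i\alpha_{iE}(1-\sqrt{\beta_{iE}})^2$. Each possible array $(\beta_{iE})$ thus has probability at most $e^{-NH(b)+o(N)}$. The number of arrays does not depend on $N$, so $\PP(\mathcal C)\le e^{-NI_\varepsilon(x)+o(N)}$.
\end{proof}

\subsection{Lower Bound on the Clearing Probability}

Fix an input $b$ and an interval $[s,t]$, and put $\xi_i=\sqrt{b_i/\rho_i}$. Let $\QQ$ be the law of the storage system on $[s,t]$ when the shots of each tier $i\le n$ have rate $\xi_i\lambda_i$ and exponential sizes of mean $\xi_i/\mu_i$. For $b=\rho$ we have $\QQ=\PP$. Let $H_{[s,t]}$ be the cost in \eqref{eq:I} restricted to $[s,t]$.

\begin{lemma}[Change of Measure]\label{lem:tilt}
Let $(w,u)$ be the fluid path with input $b$ started from $w^N(s)$. The following hold uniformly over the initial occupancy.
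\begin{enumerate}
\item[(a)] $\QQ\{W_n^N(s)\le\bar w\}\to1$, and $\|w^N-w\|+\|U^N-\int u\|\to0$ in $\QQ$-probability.
\item[(b)] If $\QQ(\mathcal A_N)\to1$, then $\PP(\mathcal A_N)\ge e^{-NH_{[s,t]}(b)-o(N)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first claim is the law of large numbers. Under $\QQ$, the process $X_i^N$ has independent increments, mean $\int b_i+O(1/N)$, and variance $O(1/N)$. Kolmogorov's inequality gives $\|X^N-\int b\|\to0$ in probability. The initial and received mass of any one class has a bounded second moment. By Chebyshev's inequality and a union bound over the $N$ classes, $\sup V\to0$ in probability. Theorem~\ref{thm:lin}(ii) is a pathwise identity, so Lemma~\ref{lem:fluid}(c) now gives (a).

The relative entropy of $\QQ$ with respect to $\PP$, per class and per unit time, is
\[
\lambda_i\bigl(\xi_i\log\xi_i-\xi_i+1\bigr)+\lambda_i\xi_i\bigl(-\log\xi_i+\xi_i-1\bigr)=\lambda_i(1-\xi_i)^2 .
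\]
The first term comes from the shot times and the second from their sizes. The total is $D(\QQ\|\PP)=NH_{[s,t]}(b)+O(1)$. Part (b) follows from the data-processing bound $\QQ(\mathcal A)\log(1/\PP(\mathcal A))\le D(\QQ\|\PP)+\log2$.
\end{proof}

Call a time \textit{clear} if none of the classes $1,\ldots,k$ is waiting or in service. By Theorem~\ref{thm:lin}(ii), any interval on which $U_n^N$ increases contains a clear time.

\begin{lemma}\label{lem:reach}
For every $\delta>0$ there is an interval $[s,t]$ with the following property. For all large $N$ and every occupancy at time $s$, it contains a clear time with probability at least $e^{-N(I(x)+\delta)}$.
\end{lemma}
\begin{proof}
Let $b$ attain $I(x)$, let $(w,u)$ be its path, and let $W_n(t)=0$. For small $\eta>0$ put $b'=(1-\eta)b$, with path $(w',u')$ on the whole line. The path for input $b'$ and capacity $(1-\eta)c$ is $(1-\eta)w$. Hence $w'\le(1-\eta)w$ by Lemma~\ref{lem:fluid}(a). The function $D=(1-\eta)W_n-W_n'$ is nonnegative and vanishes at $t$. By \eqref{eq:ode} it satisfies $\dot D\ge-\bar\lambda D+\eta c-u_n'$. Integrating over one period gives
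\begin{equation}\label{eq:slack}
\int_{t-T}^tu_n'\ \ge\ \eta Te^{-\bar\lambda T}.
\end{equation}

Let $s=t-T-1/\eta$, and replace $w'(s)$ by any content of total at most $\bar w$. By Lemma~\ref{lem:fluid}(b) and \eqref{eq:R}, the left side of \eqref{eq:slack} changes by $O(e^{-\underline\lambda/\eta})$. For small $\eta$ it thus stays above half of the right side.

Apply Lemma~\ref{lem:tilt} to $b'$. With $\QQ$-probability tending to one, $U_n^N$ increases on $[t-T,t]$. A clear time therefore occurs with $\PP$-probability at least $e^{-NH_{[s,t]}(b')-o(N)}$. By the triangle inequality in $L^2$,
\[
\sqrt{H_{[s,t]}(b')}\le\sqrt{I(x)}+\eta\sqrt{\bar\lambda\,(T+1/\eta)} .
\]
Taking $\eta$ small completes the proof.
\end{proof}

\subsection{Growth of AoI and Peak AoI}

We return to the queue. Let $\pi=e^{-N(I(x)+\delta)}$, and let $T'$ be a multiple of $T$ longer than the interval of Lemma~\ref{lem:reach}. Any window of length $d$ contains at least $d/T'-2$ disjoint translates of that interval by multiples of $T'$. By the Markov property, the window has no clear time with probability at most $e^{-\pi(d/T'-2)}$.

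Suppose that a class $j\le k$ has an arrival in $[t-2d,t-d]$ and that $[t-d,t]$ contains a clear time. Then that packet or a fresher one is delivered by time $t$. Hence
\begin{equation}\label{eq:tail}
\PP\{\Delta_j(t)>2d\}\le e^{-\pi(d/T'-2)}+e^{-\underline\lambda d},\qquad j\le k,\quad t\in\RR .
\end{equation}
This gives the upper bounds on $\Delta_k(t)$ and $\bar\Delta_k(t)$, uniformly in $t$.

Conversely, $\Delta_k(t)\le d$ requires a class-$k$ packet to enter service in $[t-d,t]$. At that moment buffers $1,\ldots,k$ are empty. Lemma~\ref{lem:rare} gives
\begin{equation}\label{eq:head}
\PP\{\Delta_k(t)\le d\}\le(d/T+2)\,e^{-N(I(x)-\delta)} .
\end{equation}
If $I(x)>0$, the lower bounds follow by taking $\delta$ small and $d=e^{N(I(x)-2\delta)}$. If $I(x)=0$, they follow because $\Delta_k(t)$ is at least the time since the last class-$k$ arrival.

For the peak age, let $e_j$ be the class-$k$ delivery times and $\nu$ their long-run rate. The packet delivered at $e_{j-1}$ was generated after its predecessor entered service, and hence after $e_{j-3}$. The peak at $e_j$ thus lies between $e_j-e_{j-1}$ and $e_j-e_{j-3}$. Therefore $1/\nu\le\hat\Delta_k\le3/\nu$.

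The area under the age curve between deliveries is at least $(e_j-e_{j-1})^2/2$. By ergodicity and the Cauchy--Schwarz inequality, $1/(2\nu)\le\sup_t\bar\Delta_k(t)$. In the other direction, let $Y$ be the number of class-$k$ arrivals in $[0,T]$. H\"older's inequality gives $\nu T\le\EE[(1+Y)1_{\mathcal C}]=O(\PP(\mathcal C)^{1-\delta})$ for each $\delta\in(0,1)$. Thus $N^{-1}\log(1/\nu)\to I(x)$, which completes part (i).

\subsection{The Limit Law Below the Threshold}

Write $\tau=\tau_x$, fix $\varepsilon>0$, and let $A(v)$ be the last class-$k$ arrival time up to $v$. By right-continuity there is $x'\in(x,x^\star)$ such that $\tau_{x'}\in(\tau-\varepsilon,\tau]$ and $(x,x']$ lies in one tier. Regard $(x,x']$ as tier $n+1$. Merging two adjacent tiers with equal rates preserves \eqref{eq:R}, so Lemma~\ref{lem:fluid}(b,c) shows that the nominal $W_{n+1}$ equals $W_{x'}^\rho$. Thus $w_{n+1}(\tau_{x'})=0$. Since $\rho_{n+1}>0$, formula \eqref{eq:fluid} forces $\int_{\tau-\varepsilon}^\tau u_n>0$.

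Apply Lemma~\ref{lem:tilt}(a) with $b=\rho$ and a sufficiently early starting time, together with Lemma~\ref{lem:fluid}(b). With probability tending to one, $[\tau-\varepsilon,\tau]$ contains a clear time. In that case $\Delta_k(t)\le t-A(\tau-\varepsilon)$.

If $\tau+\varepsilon<t$, then $W_x^\rho$ has a positive minimum on $[\tau+\varepsilon,t]$. By the same lemmas, with probability tending to one, buffers $1,\ldots,k$ are never all empty in this interval. Then no class-$k$ packet enters service there, and $\Delta_k(t)\ge t-A(\tau+\varepsilon)$. If $\tau+\varepsilon\ge t$, this inequality holds trivially.

Finally, $\PP\{A(\tau-\varepsilon)\ne A(\tau+\varepsilon)\}\le2\bar\lambda\varepsilon$. Since $\varepsilon$ is arbitrary, $\PP\{\Delta_k(t)=t-A(\tau)\}\to1$, which gives the stated law. The clearing estimate above is uniform over the initial occupancy, so \eqref{eq:tail} holds for large $N$ with $\pi=1/2$ and a fixed $T'$. The ages are therefore uniformly integrable, and \eqref{eq:mean} follows. \hfill$\square$

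\section{Proof of Theorem \ref{thm:order}}\label{app:order}

Take $x=1$ and $n=K$. For the order $1,\ldots,N$, the bound \eqref{eq:tail} applies to all classes. It gives $\max_k\bar\Delta_k(t)\le e^{NI(1)+o(N)}$.

For the converse, fix any order $\Pi$ and keep the numbering of the tiers. The proof of Theorem~\ref{thm:lin}(i) does not depend on the order. We show that Lemma~\ref{lem:rare} also holds, uniformly in $\Pi$.

The marked content still satisfies the equation in \eqref{eq:R}, with $U_i=\hat S_n-\hat S_i$ nondecreasing. Only the condition $\int\hat W_i\,dU_i=0$ may fail. That condition was used once, to compare $\hat w$ with the fluid path $w'$ that has input $b$, capacity $c'$, and zero initial content. A one-sided comparison is enough.

Let $D_i=W_i'-\hat W_i$, and define $\eta$ as in Lemma~\ref{lem:fluid}(c). Summation by parts gives
\[
-\sum_{j\le i}\lambda_j(w_j'-\hat w_j)=-\lambda_iD_i+\sum_{j<i}(\lambda_{j+1}-\lambda_j)D_j .
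\]
The coefficients $\lambda_{j+1}-\lambda_j$ are nonnegative and sum to at most $\bar\lambda$.

Suppose $D_i(t)>0$, and let $v=\sup\{r\le t:D_i(r)\le0\}$. On $(v,t]$ we have $W_i'\ge D_i>0$, so the continuous function $U_i'$ is constant on $[v,t]$. Subtract the two equations \eqref{eq:R} between times $r$ and $t$, where $D_i(r)\le0$ and $r$ equals or increases to $v$. Since $U_i$ is nondecreasing, we get
\[
D_i(t)\le2\eta+\bar\lambda\int_s^t\max_jD_j^+ .
\]
Gronwall's inequality gives $W_n'\le\hat W_n+2\eta e^{\bar\lambda(L+T)}$. This implies \eqref{eq:compare}. The remaining steps of Lemma~\ref{lem:rare} do not involve the order.

The class ranked last by $\Pi$ enters service only at times when all buffers become or remain empty. Hence \eqref{eq:head} applies to it, and its mean AoI is at least $e^{NI(1)-o(N)}$, uniformly in $\Pi$. When $I(1)=0$, use instead the bound $1/\bar\lambda$. The sum and the maximum over classes differ by a factor of at most $N$. \hfill$\square$

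\section{Proofs of Theorem \ref{thm:closed} and Corollary \ref{cor:worst}}\label{app:closed}

Change time to $\int_0^ta$, and divide $b$, $\rho$, $c$, and $u$ by $a$. This preserves \eqref{eq:fluid}, $H$, $\gamma$, and the mean of $c$. We may therefore assume $a\equiv1$.

For $g>0$, put $R_j(\theta)=R(x_j,\theta)$ and $\vartheta_j=\theta_g(x_j)$, so that $0=\vartheta_0\le\cdots\le\vartheta_n$. For $\theta\ge0$ define
\begin{equation}\label{eq:Omega}
\Omega_j(\theta)=\min\Bigl\{\frac{p_j}{\mu_j+\theta},\ \frac{(R_j(\theta)-g)^+}{\ell_j}\Bigr\}
=\int_{x_{j-1}}^{x_j}\frac{1\{R(y,\theta)>g\}}{\mu_j+\theta}\,dy .
\end{equation}
This function is continuous, decreases strictly on $[0,\vartheta_j]$, and vanishes from $\vartheta_j$ on. By Fubini's theorem,
\begin{equation}\label{eq:FOmega}
F(x,g)=\sum_{j\le n}\int_0^\infty\Omega_j(\theta)\,d\theta .
\end{equation}
Completing a square shows that, for every $\phi\ge0$,
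\begin{equation}\label{eq:young}
\mu_j\bigl(\sqrt{\rho_j}-\sqrt{b_j}\bigr)^2\ \ge\ \phi\Bigl(\frac{p_j\ell_j}{\mu_j+\phi}-b_j\Bigr).
\end{equation}

\subsection{The Upper Bound}

Let $\ell=\ell_{\min}$ and $g=\gamma(\ell)$. Shift time so that $f_\ell(0)=g$. We construct an input that a link of constant capacity $g$ would clear at time $0$, and then show that the actual link clears it too.

Assume first that $\vartheta_n>0$. Put $t_n=0$ and $t_{i-1}=t_i-\ell_i^{-1}\log(\vartheta_i/\vartheta_{i-1})$, with $t_i=-\infty$ whenever $\vartheta_i=0$. For $t\in(t_{i-1},t_i]$, set
\[
\theta_j(t)=\begin{cases}\vartheta_ie^{\ell_i(t-t_i)},&j\le i,\\ \vartheta_je^{\ell_j(t-t_j)},&j>i,\end{cases}
\qquad
b_j=\rho_j\Bigl(\frac{\mu_j}{\mu_j+\theta_j}\Bigr)^2,\qquad
\omega_j=\Omega_j(\theta_j).
\]
For $t>0$, put $b=\rho$. Each $\theta_j$ is continuous and increases from $0$ to $\vartheta_n$, so $\omega(0)=0$. On $(t_{i-1},t_i)$ we have $\vartheta_{i-1}<\theta_i<\vartheta_i$, and $\theta_j<\vartheta_{j-1}$ for $j>i$. Hence
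\[
\omega_j=0\quad(j<i),\qquad \omega_i=\frac{R_i(\theta_i)-g}{\ell_i},\qquad \omega_j=\frac{p_j}{\mu_j+\theta_j}\quad(j>i).
\]
Differentiating gives $\dot\omega_j=b_j-\ell_j\omega_j-\sigma_j$, where
\[
\sigma_j=b_j\quad(j<i),\qquad \sigma_i=g-\sum_{j<i}b_j,\qquad \sigma_j=0\quad(j>i).
\]
Here $\sigma_i\ge0$, because $\sum_{j<i}b_j\le R_{i-1}(\theta_i)\le g$. The same formulas show that the integrand of $H(b)$ is
\[
\sum_j\frac{p_j\ell_j\theta_j^2}{(\mu_j+\theta_j)^2}=-\sum_j\theta_j\dot\omega_j .
\]
Integration by parts and \eqref{eq:FOmega} give $H(b)=F(x,g)$.

Let $w$ be the fluid path for this input and the actual capacity $c$. Put $Z=\sum_j(w_j-\omega_j)^+$. On $(t_{i-1},t_i)$, every $j>i$ satisfies $\omega_j(t)=\int_{-\infty}^te^{-\ell_j(t-r)}b_j(r)\,dr\ge w_j(t)$. So if $Z(t)>0$, then $w_l>\omega_l$ for some $l\le i$. In that case $u_l=0$, and the set $\mathcal J=\{j:w_j\ge\omega_j\}$ contains $1,\ldots,l$. The derivative of $w_j-\omega_j$ vanishes almost everywhere on its zero set. Therefore, almost everywhere on $\{Z>0\}$,
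\begin{equation}\label{eq:Z}
\dot Z=\sum_{j\in\mathcal J}\bigl[\sigma_j-(u_{j-1}-u_j)-\ell_j(w_j-\omega_j)\bigr]\le g-c-\ell Z .
\end{equation}
If instead $\vartheta_n=0$, take $b=\rho$ and $Z=W_n$. Then $H(b)=0$ and $\sum_j\rho_j\le g$, so the inequality in \eqref{eq:Z} again holds.

Suppose $Z(0)>0$. Let $v<0$ be the last zero of $Z$, or $-\infty$ if there is none. Since $Z$ is bounded,
\[
Z(0)\le\int_v^0e^{\ell r}\bigl(g-c(r)\bigr)\,dr=\ell^{-1}e^{\ell v}\bigl(f_\ell(v)-g\bigr)\le0,
\]
where the middle terms are zero if $v=-\infty$. This is a contradiction. Thus $W_x^b(0)=Z(0)=0$, which proves \eqref{eq:closed}.

\subsection{Equality for a Common Arrival Rate}

Let every $\ell_j$ equal $\ell$, let $g=\gamma(\ell)$, and let $b$ be any input with $W_x^b(t)=0$. From $\dot W_n\ge\sum_jb_j-\ell W_n-c$ we get
\[
\int_{-\infty}^te^{-\ell(t-r)}\sum_jb_j(r)\,dr\le\frac{f_\ell(t)}{\ell}\le\frac g\ell .
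\]
Apply \eqref{eq:young} at each time $r\le t$ with $\phi=\vartheta_ne^{-\ell(t-r)}$. Summing and integrating gives
\[
H(b)\ge\frac1\ell\int_0^{\vartheta_n}\bigl(R_n(\theta)-g\bigr)\,d\theta .
\]
By \eqref{eq:Omega}, $\sum_j\Omega_j=(R_n-g)^+/\ell$. So the right side is $F(x,g)$.

\subsection{Equality for Matched Profiles}

If $c=a$, the time change gives $c\equiv1$ and $g=\gamma=1$. Define
\[
\Phi_j(w)=\int_0^\infty\bigl(\Omega_j(\theta)-w\bigr)^+d\theta,\qquad w\ge0 .
\]
This function is continuously differentiable. Its slope $\phi_j=-\Phi_j'(w)$ is nonnegative, and $\Omega_j(\phi_j)=w$ whenever $\phi_j>0$. We claim that, along any fluid path and almost everywhere,
\begin{equation}\label{eq:lyap}
\frac{d}{dt}\sum_j\Phi_j(w_j)\le\sum_j\mu_j\bigl(\sqrt{\rho_j}-\sqrt{b_j}\bigr)^2 .
\end{equation}
An empty tier has $\dot w_j=0$ almost everywhere, so we may assume that some tier is nonempty. Let $l$ be the first one. A tier $j>l$ receives no service, and the first term of the minimum in \eqref{eq:Omega} gives
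\[
\frac{d}{dt}\Phi_j(w_j)=\phi_j(\ell_jw_j-b_j)\le\phi_j\Bigl(\frac{p_j\ell_j}{\mu_j+\phi_j}-b_j\Bigr).
\]
For tier $l$ we have $\dot w_l=\dot W_l=\sum_{j\le l}b_j-\ell_lw_l-1$. If $\phi_l>0$, the second term of the minimum gives $0<\ell_lw_l\le R_l(\phi_l)-1$. Hence
\[
\frac{d}{dt}\Phi_l(w_l)\le\sum_{j\le l}\phi_l\Bigl(\frac{p_j\ell_j}{\mu_j+\phi_l}-b_j\Bigr).
\]
Adding these bounds and using \eqref{eq:young} proves \eqref{eq:lyap}.

The nominal path is constant, with $u_j=(1-R_j(0))^+$ and $w_j=\Omega_j(0)$. Every $\Phi_j$ vanishes on it. If $H(b)<\infty$, then $\int_{s-L}^s|b_j-\rho_j|\to0$ as $s\to-\infty$, for each $L$. By Lemma~\ref{lem:fluid}(b,c), $w(s)$ then tends to the nominal value. Integrating \eqref{eq:lyap} up to a zero of $W_x^b$ gives $H(b)\ge\sum_j\Phi_j(0)=F(x,1)$. This completes the proof of Theorem~\ref{thm:closed}.

\subsection{Strict Improvement}

After the time change, $f_\ell$ is periodic and satisfies $\dot f_\ell=\ell(c-f_\ell)$, so it has mean one. Thus $\gamma(\ell)\ge1$. Equality forces $f_\ell\equiv1$, which in the original time means $c=a$ almost everywhere. Under the hypotheses of the corollary we therefore have $g=\gamma(\ell_{\min})>1$.

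We have $\theta_g(y)\le\theta_1(y)$ for all $y$, with strict inequality when $R(y,0)>1$. Since $x$ is overloaded, the strict inequality holds on an interval of ranks below $x$. Hence $I(x)\le F(x,g)<F(x,1)$. Theorem~\ref{thm:main}(i), applied to both systems, gives the statement about ages. \hfill$\square$

\begin{thebibliography}{16}

\bibitem{klu}
B.~Karasakal, A.~Li, and E.~Uysal, ``Age of information in time-varying multi-priority queues,'' arXiv:2605.26247, 2026.

\bibitem{survey}
R.~D. Yates, Y.~Sun, D.~R. Brown, S.~K. Kaul, E.~Modiano, and S.~Ulukus, ``Age of information: An introduction and survey,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~39, no.~5, pp. 1183--1210, 2021.

\bibitem{kaul}
S.~K. Kaul and R.~D. Yates, ``Age of information: Updates with priority,'' in \emph{Proc. IEEE ISIT}, 2018, pp. 2644--2648.

\bibitem{maatouk}
A.~Maatouk, M.~Assaad, and A.~Ephremides, ``Age of information with prioritized streams: When to buffer preempted packets?'' arXiv:1901.05871, 2019.

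\bibitem{xu}
J.~Xu and N.~Gautam, ``Peak age of information in priority queuing systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~1, pp. 373--390, 2021.

\bibitem{xuwang}
J.~Xu, W.~Wang, and N.~Gautam, ``On the distribution of age of information in time-varying updating systems,'' arXiv:2507.03799, 2025.

\bibitem{gaver}
D.~P. Gaver and P.~A.~W. Lewis, ``First-order autoregressive gamma sequences and point processes,'' \emph{Adv. Appl. Probab.}, vol.~12, no.~3, pp. 727--745, 1980.

\bibitem{rogers}
L.~C.~G. Rogers and J.~W. Pitman, ``Markov functions,'' \emph{Ann. Probab.}, vol.~9, no.~4, pp. 573--582, 1981.

\bibitem{albrecher}
H.~Albrecher, J.~L. Teugels, and R.~F. Tichy, ``On a gamma series expansion for the time-dependent probability of collective ruin,'' \emph{Insurance Math. Econom.}, vol.~29, no.~3, pp. 345--355, 2001.

\bibitem{mmr}
A.~Mandelbaum, W.~A. Massey, and M.~I. Reiman, ``Strong approximations for Markovian service networks,'' \emph{Queueing Syst.}, vol.~30, pp. 149--201, 1998.

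\bibitem{big}
A.~Ganesh, N.~O'Connell, and D.~Wischik, \emph{Big Queues}. Berlin: Springer, 2004.

\bibitem{dlr}
C.~Derman, G.~J. Lieberman, and S.~M. Ross, ``On the optimal assignment of servers and a repairman,'' \emph{J. Appl. Probab.}, vol.~17, no.~2, pp. 577--581, 1980.

\bibitem{kd}
M.~N. Katehakis and C.~Derman, ``Optimal repair allocation in a series system,'' \emph{Math. Oper. Res.}, vol.~9, no.~4, pp. 615--623, 1984.

\bibitem{ross}
S.~M. Ross, ``Average delay in queues with non-stationary Poisson arrivals,'' \emph{J. Appl. Probab.}, vol.~15, no.~3, pp. 602--609, 1978.

\bibitem{rolski}
T.~Rolski, ``Queues with non-stationary input stream: Ross's conjecture,'' \emph{Adv. Appl. Probab.}, vol.~13, no.~3, pp. 603--618, 1981.

\bibitem{whitt}
W.~Whitt, \emph{Stochastic-Process Limits}. New York: Springer, 2002.

\end{thebibliography}
\end{document}
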